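# A SHORT PROOF OF THE MINIMAX BIAS THEOREM FOR ORTHOGONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

Zamar (1992) showed that, in the Gaussian structural model with known error scale, the maximum bias of an orthogonal regression M-estimate over an epsilon-contamination neighborhood is minimized by a jump loss, unless the contamination is heavy enough to break down all such estimates. A short proof is given. Its main step is to use Gaussian outliers with the same mean as the good data. The intercept can then be eliminated exactly, and the lower bound on the bias follows from one inequality.

In the breakdown case the original theorem says that the slope or the intercept breaks down. The present proof shows that the slope always does.

*Key words and phrases.* Maximum bias, minimax bias, M-estimates, orthogonal regression, contaminated normal distribution, breakdown point.

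**1. Introduction.** In the Gaussian structural model, an observation $Z\in R^{p+1}$, $p\ge1$, is a Gaussian point of the hyperplane $\beta_0'z=\alpha_0$, $\|\beta_0\|=1$, plus an independent spherical Gaussian error. Its distribution is

$$F_0=N(\mu,\Sigma+\sigma^2I),\qquad \Sigma\beta_0=0,\qquad \beta_0'\mu=\alpha_0. \tag{1}$$

Throughout, $\sigma>0$ is known and the second smallest eigenvalue $\lambda_1$ of $\Sigma$ is positive. We write $\beta_1$ for a unit eigenvector belonging to $\lambda_1$, and $\Delta=\sqrt{\lambda_1}/\sigma$ for the signal-to-noise ratio. For $0<\epsilon<1/2$ put

$$\mathscr F_\epsilon=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ any distribution}\},\qquad \eta=\frac{\epsilon}{1-\epsilon}.$$

Let $\mathscr L$ be the class of even functions $\rho$ that are nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\infty)=1$. No continuity is required. The class contains the jump functions

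$$\chi_t(x)=1\{|x|>t\},\qquad t>0.$$

The orthogonal regression M-estimate with loss $\rho$ [Zamar (1989)] has as its value at $F$ a minimizer $(\hat\beta(F),\hat\alpha(F))$ of

$$L_F(\beta,\alpha)=E_F\,\rho(\beta'Z-\alpha),\qquad \|\beta\|=1,\quad\alpha\in R. \tag{2}$$

The bias and maximum bias of the slope $\hat\beta$ are

$$B(F)=1-|\hat\beta(F)'\beta_0|,\qquad \overline B_\rho(\epsilon)=\sup_{F\in\mathscr F_\epsilon}B(F), \tag{3}$$

and the slope breaks down when $\overline B_\rho(\epsilon)=1$. Ties in (2) may be resolved by any rule. The supremum in (3) is over those $F$ for which a minimizer exists; we check in Section 3 that for the optimal loss this is all of $\mathscr F_\epsilon$.

The minimax bias problem goes back to Huber (1964), who solved it for location. For ordinary regression, Martin, Yohai and Zamar (1989) proved the optimality of a jump loss, and Yohai and Zamar (1993) enlarged the class of competitors. Berrendero and Zamar (2001) computed maximum bias curves in that setting with an unknown intercept. The result for orthogonal regression is Theorem 2 of Zamar (1992), and the proof given there is the only earlier one known to us.

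Most of the work in that proof lies in bounding $\overline B_\rho(\epsilon)$ from below. As in ordinary regression, a point mass is sent to infinity along a wrong hyperplane. A point mass moves the intercept as well as the slope, so Zamar first proves a uniform bound on the intercept. He then introduces a sequence of sets of directions and places the outlier far enough out to exclude each set, uniformly over the possible intercepts. When the intercept bound is unavailable, the argument shows only that one of the two parameters breaks down.

We use instead the contamination

$$H=N\big(\mu,\ k^2(I-uu')\big), \tag{4}$$

where $u$ is the unit normal of the wrong hyperplane. Every projection of the mixture then consists of two normal distributions with the same center, so the best intercept is known for every slope. The preliminary bound, the sets of directions and the uniformity argument are no longer needed.

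Normal mixtures with a common center are those of Tukey (1960), and Tyler (2014) studies contamination in a hyperplane through the center as a cause of breakdown of scatter estimates. The upper bound on the bias, and the comparison of normal densities that identifies the jump loss, were already short in Zamar (1992). We keep his arguments for these and give them in full.

Section 2 states two bounds on the bias, which are proved in the Appendix. Section 3 deduces the minimax theorem. Section 4 records two further consequences of (4).

**2. Two bounds on the bias.** Let $Y\sim N(0,1)$, with distribution function $\Phi$, and let $\phi_s$ be the $N(0,s^2)$ density. For $\rho\in\mathscr L$ define

$$h(s)=E\rho(sY),\qquad s\ge0.$$

This function is nondecreasing, with $h(0)=0$ and $h(\infty)=1$. It is continuous for $s>0$, where it equals $\int\rho\,\phi_s$, and so it is lower semicontinuous on $[0,\infty)$. For $0\le\gamma\le1$ let

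$$r(\gamma)=\{\sigma^2+\lambda_1[1-(1-\gamma)^2]\}^{1/2},\qquad g_\rho(\gamma)=h(r(\gamma))-h(\sigma). \tag{5}$$

The function $r$ is continuous and strictly increasing, with $r(0)=\sigma$.

THEOREM 1. *Assume model* (1), *and let $\rho\in\mathscr L$ and $0<\epsilon<1/2$.*

(a) *For $F\in\mathscr F_\epsilon$, the bias of any minimizer of* (2) *satisfies $g_\rho(B(F))\le\eta$.*

(b) *If $0\le\gamma\le1$ and $g_\rho(\gamma)<\eta$, then $\overline B_\rho(\epsilon)\ge\gamma$.*

REMARK 1. These bounds determine the whole maximum bias curve, although Section 3 does not need it. If $0<s<s'$ and the densities $\phi_s,\phi_{s'}$ cross at $\pm t$, then

$$h(s')-h(s)=\int[\rho(x)-\rho(t)]\,[\phi_{s'}(x)-\phi_s(x)]\,dx.$$

The integrand is nonnegative, and the integral vanishes only if $\rho$ is constant almost everywhere. Thus the continuous function $g_\rho$ is either strictly increasing or identically zero. It follows that $\overline B_\rho(\epsilon)=g_\rho^{-1}(\eta)$ if $g_\rho(1)>\eta$, and $\overline B_\rho(\epsilon)=1$ otherwise. This is Theorem 1 of Zamar (1992), without its assumption of a bounded intercept in the second case.

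**3. The minimax bias theorem.** Zamar's theorem concerns two optimization problems, the second being a tool for the first.

PROBLEM P. Given $\epsilon$, minimize $\overline B_\rho(\epsilon)$ over $\rho\in\mathscr L$.

PROBLEM $\mathrm P_\gamma$. Given $0<\gamma\le1$, maximize $g_\rho(\gamma)$ over $\rho\in\mathscr L$.

For $0<\gamma\le1$ set

$$t_\gamma=\sigma\left[\frac{1+v}{v}\log(1+v)\right]^{1/2},\qquad v=\Delta^2[1-(1-\gamma)^2]. \tag{6}$$

THEOREM 2. *Assume model* (1), *and let $0<\epsilon<1/2$ and $\eta=\epsilon/(1-\epsilon)$.*

(a) *For $0<\gamma\le1$, the jump function $\rho_\gamma=\chi_{t_\gamma}$ solves Problem* $\mathrm P_\gamma$.

(b) *The optimal value $G(\gamma)=g_{\rho_\gamma}(\gamma)$ is continuous and strictly increasing on $(0,1]$, and $G(0+)=0$.*

(c) *If $G(1)>\eta$, the equation $G(\gamma^*)=\eta$ has a unique root in $(0,1)$, and $\rho^*=\rho_{\gamma^*}$ solves Problem* P:

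$$\overline B_{\rho^*}(\epsilon)=\gamma^*\le\overline B_\rho(\epsilon)\qquad\text{for all }\rho\in\mathscr L.$$

*If $G(1)\le\eta$, then $\overline B_\rho(\epsilon)=1$ for all $\rho\in\mathscr L$.*

PROOF. We have $g_\rho(\gamma)=\int\rho\,(\phi_{r(\gamma)}-\phi_\sigma)$. Since $r^2(\gamma)=\sigma^2(1+v)$, the difference of densities is positive exactly when $|x|>t_\gamma$. Among functions with values in $[0,1]$, the indicator of this set maximizes the integral. This proves (a).

For a jump function,

$$g_{\chi_t}(\gamma)=2\{\Phi(t/\sigma)-\Phi(t/r(\gamma))\}, \tag{7}$$

which is strictly increasing in $\gamma$ for fixed $t$. Hence, by (a), $G(\gamma)<g_{\rho_\gamma}(\gamma')\le G(\gamma')$ whenever $\gamma<\gamma'$. Putting $t=t_\gamma$ in (7) shows that $G$ is continuous. It also gives $G(0+)=0$, because $t_\gamma$ and $r(\gamma)$ tend to $\sigma$ as $\gamma\to0$. This proves (b).

By (a) and Theorem 1(b),

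$$G(\gamma)<\eta\quad\Longrightarrow\quad\overline B_\rho(\epsilon)\ge\gamma\ \text{ for all }\rho\in\mathscr L. \tag{8}$$

If $G(1)\le\eta$, this applies to every $\gamma\in(0,1)$, and so $\overline B_\rho(\epsilon)=1$. If $G(1)>\eta$, then (b) gives the unique root $\gamma^*$, and (8) applies to every $\gamma\in(0,\gamma^*)$. So $\overline B_\rho(\epsilon)\ge\gamma^*$ for all $\rho\in\mathscr L$. For the loss $\rho^*$, Theorem 1(a) gives

$$g_{\rho^*}(B(F))\le\eta=g_{\rho^*}(\gamma^*),$$

and therefore $B(F)\le\gamma^*$ by (7). This proves (c). □

REMARK 2. Two misprints should be noted when comparing with Zamar (1992). His Theorem 2(c) gives the jump point as $\gamma^*$, whereas the paragraph after its proof has the intended value $t_{\gamma^*}$. In his formula (12), the logarithm in the second term should be divided by $\Delta^2b^2$, which is our $v$.

*Existence of the optimal estimate.* The original theorem takes the existence of minimizers for granted. For $\rho^*$ it can be checked as follows. Let $G(1)>\eta$, $t^*=t_{\gamma^*}$ and $F\in\mathscr F_\epsilon$. The loss $\rho^*(\beta'Z-\alpha)$ equals 1 when $\|Z\|<|\alpha|-t^*$. Any pair with $L_F(\beta,\alpha)\le L_F(\beta_0,\alpha_0)$ therefore satisfies

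$$P_{F_0}(\|Z\|<|\alpha|-t^*)\le\frac{L_F(\beta_0,\alpha_0)}{1-\epsilon}\le h(\sigma)+\eta=h(r(\gamma^*))<1.$$

All such pairs lie in one compact set, which does not depend on $F$. Since $\rho^*$ is lower semicontinuous, so is $L_F$, by Fatou's lemma. The minimum is thus attained at every $F\in\mathscr F_\epsilon$, and the optimal estimate has a bounded intercept.

*The largest breakdown point.* By Theorem 2(c), the slope breaks down for every $\rho\in\mathscr L$ when $\eta\ge G(1)$. When $\eta<G(1)=g_{\rho_1}(1)$, Theorem 1(a) and (7) give $\overline B_{\rho_1}(\epsilon)<1$. The largest breakdown point of the slope within $\mathscr L$ is therefore

$$\epsilon^*=\frac{G(1)}{1+G(1)},$$

and $\rho_1$ attains it. For $\Delta=1$ and $\Delta=3$ this is about $0.14$ and $0.33$, in agreement with Table 2 of Zamar (1992).

**4. Two extensions.** Both statements below come from the proof in the Appendix. Neither is used for Theorems 1 and 2.

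*Unbounded losses.* Replace the condition $\rho(\infty)=1$ by $\rho(\infty)=\infty$, and suppose that $h(s)$ is finite for all $s$. Then $h$ is still lower semicontinuous, and now $h(\infty)=\infty$. The first inequality in (13) therefore bounds $k\,d(\hat\beta_k)$ whatever the value of $g_\rho(\gamma)$. Taking $\gamma=1$ gives $\overline B_\rho(\epsilon)=1$ for every $0<\epsilon<1/2$. Admitting these losses thus does not change the solution of Problem P.

*Other measures of bias.* Suppose that $G(1)>\eta$. Let $A_\rho$ be the closure of the set of slopes $\pm\hat\beta(F)$, $F\in\mathscr F_\epsilon$, and with $\tau$ as in (10) let

$$C=\{\beta:\ \|\beta\|=1,\ \tau(\beta)\le r(\gamma^*)\}.$$

Then

$$A_{\rho^*}=C\subseteq A_\rho\qquad\text{for all }\rho\in\mathscr L.$$

Indeed, for $\rho^*$ the function $h$ is strictly increasing, and (11) gives $h(\tau(\hat\beta))\le h(\sigma)+\eta=h(r(\gamma^*))$. Hence $A_{\rho^*}\subseteq C$.

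Conversely, a unit vector $u$ with $\tau(u)<r(\gamma^*)$ has $\tau(u)=r(\gamma)$ for some $0\le\gamma<\gamma^*$, and $g_\rho(\gamma)<\eta$ for every $\rho\in\mathscr L$. The proof that $\hat\beta_k\to u$ up to sign uses nothing else about $u$, so $u\in A_\rho$. Such vectors are dense in $C$, because rotating $\beta\ne\pm\beta_0$ toward the nearer of $\pm\beta_0$ strictly decreases $\beta'\Sigma\beta$. Hence $C\subseteq A_\rho$.

Consequently $\rho^*$ remains minimax in $\mathscr L$ when the bias in (3) is replaced by any continuous even function of $\hat\beta(F)$.

## APPENDIX

**Proof of Theorem 1.** We use two elementary facts. First,

$$E\rho(sY-a)\ge h(s),\qquad s\ge0,\quad a\in R. \tag{9}$$

Among closed intervals of a given length, the one centered at zero has the largest $N(0,s^2)$ probability. So $|sY-a|$ is stochastically at least as large as $|sY|$, which gives (9). [This is a one-dimensional case of the inequality of Anderson (1955).]

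Second, for a unit vector $\beta$, the variance of $\beta'Z$ under $F_0$ is

$$\tau^2(\beta)=\sigma^2+\beta'\Sigma\beta\ \ge\ \sigma^2+\lambda_1[1-(\beta'\beta_0)^2], \tag{10}$$

with equality when $\beta$ lies in the span of $\beta_0$ and $\beta_1$. This follows by expanding $\beta$ in eigenvectors of $\Sigma$.

(a) Let $(\hat\beta,\hat\alpha)$ minimize $L_F$. By (10), (9) and $0\le\rho\le1$,

$$
\begin{aligned}
(1-\epsilon)\,h\big(r(B(F))\big)&\le(1-\epsilon)\,h(\tau(\hat\beta))\le L_F(\hat\beta,\hat\alpha)\\
&\le L_F(\beta_0,\alpha_0)\le(1-\epsilon)\,h(\sigma)+\epsilon .
\end{aligned} \tag{11}
$$

Dividing by $1-\epsilon$ gives $g_\rho(B(F))\le\eta$.

(b) Choose a unit vector $u$ in the span of $\beta_0$ and $\beta_1$ with $u'\beta_0=1-\gamma$, so that $\tau(u)=r(\gamma)$. For $k=1,2,\dots$ let

$$F_k=(1-\epsilon)F_0+\epsilon\,N\big(\mu,\ k^2(I-uu')\big),$$

and put $d(\beta)=[1-(\beta'u)^2]^{1/2}$. Under the two components of $F_k$, the variable $\beta'Z$ is normal with the same mean $\beta'\mu$, and with standard deviations $\tau(\beta)$ and $k\,d(\beta)$. By (9), the intercept $\alpha=\beta'\mu$ is best for both components at once. Hence

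$$\min_\alpha L_{F_k}(\beta,\alpha)=(1-\epsilon)\,h(\tau(\beta))+\epsilon\,h\big(k\,d(\beta)\big). \tag{12}$$

The right side is lower semicontinuous on the unit sphere, so the estimate exists at $F_k$. Its slope $\hat\beta_k$ minimizes (12).

At $\beta=u$, the value of (12) is $(1-\epsilon)h(r(\gamma))$. At $\beta=\hat\beta_k$ it is no larger, while its first term is at least $(1-\epsilon)h(\sigma)$. Therefore

$$h\big(k\,d(\hat\beta_k)\big)\le\frac{g_\rho(\gamma)}{\eta}<1\qquad\text{for all }k. \tag{13}$$

Since $h(\infty)=1$, the sequence $k\,d(\hat\beta_k)$ is bounded. Thus $d(\hat\beta_k)\to0$, that is, $\hat\beta_k\to u$ up to sign. It follows that $B(F_k)\to1-u'\beta_0=\gamma$, and so $\overline B_\rho(\epsilon)\ge\gamma$. □

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

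BERRENDERO, J. R. and ZAMAR, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Ann. Statist.* **29** 224–251.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

MARTIN, R. D., YOHAI, V. J. and ZAMAR, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* **17** 1608–1630.

TUKEY, J. W. (1960). A survey of sampling from contaminated distributions. In *Contributions to Probability and Statistics* (I. Olkin et al., eds.) 448–485. Stanford Univ. Press.

TYLER, D. E. (2014). Breakdown properties of the M-estimators of multivariate scatter. arXiv:1406.4904.

YOHAI, V. J. and ZAMAR, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. *Ann. Statist.* **21** 1824–1842.

ZAMAR, R. H. (1989). Robust estimation in the errors-in-variables model. *Biometrika* **76** 149–160.

ZAMAR, R. H. (1992). Bias robust estimation in orthogonal regression. *Ann. Statist.* **20** 1875–1888.
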